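# A Sharp Condition for Threshold Control in Remote Patient Monitoring with Unknown Response

Claude

*Autonomous unpublished manuscript*

**Abstract**—In tiered Remote Patient Monitoring (RPM), a patient is monitored intensively when their health is below a threshold. We ask whether this structure remains optimal when the benefit of intensive monitoring is unknown and is learned by trying it. We give an exact answer. The Bayes-optimal control is a health threshold, for all priors, discount factors, admissible costs and numbers of health states, if and only if any two distinct possible values of the improvement probability sum to at least one. When this condition fails, the optimal control can withhold intensive monitoring from arbitrarily many of the sickest states while giving it to a healthier one. If monitoring can only slow the patient's decline and there is no discounting, the threshold is reversed.

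## I. Introduction

An RPM service must decide which patients receive its intensive tier. This tier improves health but burdens the patient. The natural rule is to give it to the sickest patients, that is, to use a threshold on the health state.

Chandak et al. [1] modeled the service as a controlled random walk with an absorbing critical state. For known parameters, they proved that a threshold is optimal when the number of health states tends to infinity and the discount factor satisfies a restriction. Multidimensional health states are studied in [2]. Tamizholi et al. [3] consider unknown parameters. Their algorithm starts from a prior, computes a threshold from its current estimates, and explores only by moving that threshold.

These results concern the policy one would use if the parameters were known. While they are unknown, an intensive period also serves as a test of whether the intensive tier works. A very sick patient has the most immediate need, but may reach the critical state before the test pays off. So, *is the best way to learn a threshold policy itself a threshold policy?*

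We answer this question when the improvement probability under intensive monitoring is unknown and lies in a set $\Lambda$. The answer is yes for every instance exactly when $\lambda+\lambda'\ge1$ for all distinct $\lambda,\lambda'\in\Lambda$. The positive result allows an arbitrary prior on $\Lambda$, any discount factor and any number of health states.

The closest work on learning a patient's response is by Negoescu et al. [4], who treat a continuous-time bandit with two response types. Their policy is described in terms of the belief, and there is no absorbing health boundary. Bradt, Johnson and Karlin [5] showed that a longer fixed horizon makes experimentation more attractive. Here the horizon is random and depends on the experiment itself. Bandits with ruin are studied through regret in [6]. Controls of unknown effectiveness are studied through viscosity solutions in [7]. We know of no earlier result that determines when Bayesian learning preserves a threshold in the health state.

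Our proof uses two classical ideas: exchanging the order of two actions, as in Berry [8], and likelihood-ratio monotonicity, as in Lovejoy [9]. The exchange is invalid at the lowest and highest health states, and most of the work is done there.

## II. The Monitoring Model with Unknown Response

### A. Markov Decision Process

We use the dynamics and costs of [3]. The health state is $h_t\in\{0,1,\dots,H\}$, where $2\le H\le\infty$. In each period the service chooses ordinary monitoring $o$ at cost $C_o$, or intensive monitoring $i$ at cost $C_i$.

Under $o$, health rises by one with probability $\lambda_o$ and falls by one with probability $\mu_o=1-\lambda_o$. Under $i$, these probabilities are $\lambda$ and $\mu=1-\lambda$. A rise from $H$ leaves the state at $H$. The service ends at the first time $T$ with $h_T=0$, at cost $C_c$. Costs are discounted by $\gamma\in(0,1)$.

The **response** $\lambda$, written $\lambda_i$ in [3], is fixed but unknown, with a prior on $\Lambda$. The prior may describe variation between patients, or the uncertainty left after observing earlier patients. The goal is to minimize the expected cost of the present patient.

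**Assumption 1.**

a) $\lambda_o>0$, and $\Lambda$ is a nonempty compact subset of $[\lambda_o,1)$.

b) $C_o<C_i<(1-\gamma)C_c$.

Part b) says that permanent intensive monitoring is preferable to the critical state. In the simulations of [3], $C_i=25$ and $(1-\gamma)C_c=5000$.

Define
$$r=(1-\gamma)C_c-C_o,\qquad c=C_i-C_o,\qquad w=r-c,\qquad K=\frac r{1-\gamma}.$$
Then $0<c<r$. For response $\lambda$, a history-dependent policy $\pi$ started at $h$ has expected cost $C_c-R^\pi(h,\lambda)$, where
$$R^\pi(h,\lambda)=\mathbb E\sum_{t<T}\gamma^t\big(r-c\,\mathbf 1\{a_t=i\}\big)\in[0,K].\tag{1}$$
We therefore maximize (1), the patient's discounted quality-adjusted lifetime.

### B. Optimal Adaptive Control

A **belief** is a finite nonzero measure $b$ on $\Lambda$, not necessarily normalized. We write $\langle f,b\rangle=\int f\,db$ and $|b|=\langle1,b\rangle$. After an intensive period, the belief becomes the reweighted measure $\lambda b$ if health rose and $\mu b$ if it fell. An ordinary period leaves it unchanged.

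The optimal value $U(h,b)=\sup_\pi\langle R^\pi(h,\cdot),b\rangle$ is convex and positively homogeneous in $b$. With the convention $f(H+1,b)=f(H,b)$, let
$$P_of(h,b)=\lambda_of(h+1,b)+\mu_of(h-1,b),$$
$$P_if(h,b)=f(h+1,\lambda b)+f(h-1,\mu b).$$
Then $U(0,b)=0$, and for $h\ge1$ the dynamic programming equation is
$$U=\max\{Q_o,Q_i\},\qquad Q_o=r|b|+\gamma P_oU,\qquad Q_i=w|b|+\gamma P_iU.\tag{2}$$
Any policy that attains the maximum is optimal [10]. Thus the control is determined by the sign of the **advantage** of intensive monitoring,
$$A(h,b)=Q_i(h,b)-Q_o(h,b).$$
We say that a *threshold is optimal at $b$* if, for some $\bar h$, action $i$ is optimal at every $h\le\bar h$ and action $o$ is optimal at every $h>\bar h$. We write $u(h)$ for the value (1) of always using $o$.

## III. When Learning Preserves the Threshold

The deciding condition is
$$\lambda+\lambda'\ge1\quad\text{for all distinct }\lambda,\lambda'\in\Lambda.\tag{C}$$

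**Theorem 1.** *Under Assumption 1 and (C), $A(h,b)$ is nonincreasing in $h$ for every belief $b$. In particular, a threshold is optimal at every belief. The same conclusion holds without (C) if*
$$\gamma(\min\Lambda-\lambda_o)\,u(2)>c.\tag{W}$$

*Proof.* See Appendix I. ∎

Condition (W) says that one intensive period at $h=1$ is worthwhile even for the weakest response. When $\Lambda$ is a single point, (C) is vacuous. Under Assumption 1, the theorem therefore contains the known-parameter threshold result of [1], [3], without its restrictions on $H$ and $\gamma$.

To interpret (C), note that a rise and a fall under intensive monitoring multiply the belief by $\lambda(1-\lambda)$. Condition (C) says exactly that this factor is nonincreasing on $\Lambda$. In other words, *returning to the same health is never good news*. A trial that was barely worth starting can then be stopped once the patient is back where it began, so it needs no reserve of health below that level.

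If (C) fails, holding steady can be evidence of a good response. A promising trial may then continue through a decline, and only healthier patients can afford this.

### A. Passing Over the Sickest Patients

**Theorem 2.** *Let $0<\lambda_o\le\lambda_1<\lambda_2$ and $\lambda_1+\lambda_2<1$. Fix $n\ge1$ and $r>0$, and choose $c$ in the nonempty range*
$$\frac{2(\lambda_1-\lambda_o)}{1-2\lambda_o}<\frac cr<\min\Big\{1,\ \frac{2(\lambda_2-\lambda_o)}{1-2\lambda_o}\Big\}.\tag{3}$$
*For every $\gamma$ sufficiently close to one, there are a prior $b$ on $\{\lambda_1,\lambda_2\}$ and a state $m>n$ such that, for $H=\infty$ and for all sufficiently large finite $H$,*
$$A(h,b)<0\ \text{ for }1\le h\le n,\qquad A(m,b)>0.$$

*Proof.* See Appendix II. ∎

Consider two patients with this prior, one in state $1$ and one in state $m$. Every common threshold gives at least one of them a strictly suboptimal action. Together, the two theorems give the following characterization.

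**Corollary 1.** *Fix $\lambda_o$ and $\Lambda$ as in Assumption 1.a). A threshold is optimal at every belief, for all $H$, $\gamma$ and costs satisfying Assumption 1.b), if and only if (C) holds.*

Two cases are of particular interest.

- If $\Lambda$ is a nondegenerate interval, (C) reads $\min\Lambda\ge1/2$. The service must know in advance that intensive monitoring at least halts the average decline.
- If $\Lambda=\{\lambda_o,\lambda_i\}$, so that the intensive tier either has no effect or works as claimed, (C) reads $\lambda_o+\lambda_i\ge1$. The values $0.2$ and $0.55$ used in [3] violate this. Theorem 2 applies to them for $\gamma$ near one; we make no claim for the value $\gamma=0.9$ used there.

When every possible response only slows the decline, we can take $\gamma=1$ in (1). The order of priority is then reversed completely.

**Theorem 3.** *Let $H=\infty$, $\gamma=1$ and $0<c<r$. Suppose that Assumption 1.a) holds and $\max\Lambda<1/2$. At every belief, if $i$ is optimal in some state, then it is optimal in every healthier state. For two responses satisfying (3), and any $n$, there is a prior for which the lowest such state exists and exceeds $n$.*

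*Proof.* See Appendix III. ∎

## IV. A Worked Example

The failure can be checked by hand. Take $C_o=0$, $C_i=25$ and $C_c=50000$, as in [3], with $\gamma=0.96$ and $H=\infty$. Let $\lambda_o=0$. The response is $1/2$ with probability $p$, and $0$ otherwise.

Here $u(h)=50000(1-0.96^h)$. A responder under permanent intensive monitoring has $\mathbb E\gamma^T=(3/4)^h$. The optimal value $v$ of a known responder therefore satisfies
$$49375\big(1-(3/4)^h\big)\le v(h)\le50000\big(1-(3/4)^h\big).$$
A rise reveals a responder. Relative to permanent ordinary monitoring, one intensive period at $h$, abandoned after a fall, gains
$$0.48\,p\,\big[v(h+1)-u(h-1)\big]-25.\tag{4}$$
For $p\le1/960$, this is never positive. A fall lowers $p$ further, so permanent ordinary monitoring is optimal at all such beliefs.

Now take $p=1/500$. After a fall under $i$, the posterior is $1/999$, so it is optimal to abandon the trial. At $h=1$, expression (4) is at most $-4$. Hence $A(1,b)\le-4$ and $U(1,b)=u(1)$. It follows that $A(2,b)$ equals (4) at $h=2$, which is at least $0.48$.

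So intensive monitoring is strictly optimal in state $2$ and strictly suboptimal in state $1$. By continuity, this persists for large finite $H$, with $\lambda_o$ and the non-responder's probability both equal to a small positive number.

## V. Conclusions and Extensions

We have determined when Bayesian learning of the response preserves threshold control in the tiered RPM model. A threshold can fail only if the service doubts that intensive monitoring is worthwhile even in the sickest state, and an unchanged health state can count as evidence in its favor. In that case, giving priority to the sickest is a real constraint, and it can lower a patient's own expected welfare.

Our results assume that $\lambda_o$ and the costs are known. They also assign no value to information passed on to later patients. We do not know the corresponding condition when either restriction is removed.

## References

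[1] S. Chandak, I. Thapa, N. Bambos and D. Scheinker, "Tiered service architecture for remote patient monitoring," *IEEE HealthCom*, 2024. arXiv:2406.18000.

[2] S. Chandak, I. Thapa, N. Bambos and D. Scheinker, "Optimal control for remote patient monitoring with multidimensional health states," arXiv:2503.02292, 2025.

[3] R. Tamizholi, S. Chandak, I. Thapa, N. Bambos and D. Scheinker, "Safe learning of adaptive control policies for remote patient monitoring," arXiv:2610.10720, 2026.

[4] D. M. Negoescu, K. Bimpikis, M. L. Brandeau and D. A. Iancu, "Dynamic learning of patient response types: An application to treating chronic diseases," *Management Science*, vol. 64, pp. 3469–3488, 2018.

[5] R. N. Bradt, S. M. Johnson and S. Karlin, "On sequential designs for maximizing the sum of $n$ observations," *Ann. Math. Statist.*, vol. 27, pp. 1060–1074, 1956.

[6] C. Riou, J. Honda and M. Sugiyama, "The survival bandit problem," arXiv:2206.03019, 2022.

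[7] S. N. Cohen, C. Knochenhauer and A. Merkel, "Optimal adaptive control with separable drift uncertainty," arXiv:2309.07091, 2023.

[8] D. A. Berry, "A Bernoulli two-armed bandit," *Ann. Math. Statist.*, vol. 43, pp. 871–897, 1972.

[9] W. S. Lovejoy, "Some monotonicity results for partially observed Markov decision processes," *Operations Research*, vol. 35, pp. 736–743, 1987.

[10] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. II. Athena Scientific, 2012.

## Appendix I: Proof for Theorem 1

Let (M) denote the statement that $A(h,b)$ is nonincreasing in $h$ for every $b$. We first show that two boundary inequalities imply (M). We then show that (M) implies both inequalities with a uniform positive margin. This lets us raise the extra cost from $0$ to $c$ in small steps.

Until the final paragraph, $H$ is finite and $\lambda_*:=\min\Lambda>\lambda_o$. We allow $0\le c<r$. Superscripts $\pm$ denote positive and negative parts, both nonnegative. Define
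$$G(h,b)=U(h,b)-u(h)|b|\ge0,\qquad g_h(\lambda)=\gamma(\lambda-\lambda_o)\big[u(h+1)-u(h-1)\big].$$
Equation (2) becomes
$$G=\max\big\{\gamma P_oG,\ \langle g_h-c,b\rangle+\gamma P_iG\big\}=\gamma P_oG+A^+.\tag{5}$$
In particular, $G(\cdot,b)\equiv0$ if and only if $A(h,b)\le0$ for all $h$. Write
$$d_h(b)=U(h,b)-U(h-1,b),\qquad e_h(b)=G(h,b)-G(h-1,b),$$
so that $d_{H+1}=e_{H+1}=0$. The two boundary quantities are $F$ and $Z_H$, where
$$Z_h(b)=\mu_od_h(\lambda b)-\lambda_od_h(\mu b),\qquad F(b)=\mu_od_1(b)-d_1(\mu b)-\gamma Z_2(b).$$

### A. Preliminaries

**Lemma 1.**

a) *$U(h,b)$ is nondecreasing in $h$. If $f$ is positive and nonincreasing on $\Lambda$, then $U(h,fb)/|fb|\le U(h,b)/|b|$. The latter inequality also holds for $G$.*

b) *The increments of $u$ are nonnegative and nonincreasing, so $g_h$ is nonincreasing in $h$. Under (M), $d_h(b)$ is also nonincreasing in $h$, and hence $U(2,b)\le2U(1,b)$.*

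*Proof.* a) We check that value iteration from zero preserves both properties. This is immediate for monotonicity in $h$, and for the action $o$.

Let $\bar U=U/|b|$ denote a normalized iterate, let $|b|=1$, and put $b'=fb/|fb|$. Then
$$P_iU(h,b)=|\lambda b|\,\bar U(h+1,\lambda b)+|\mu b|\,\bar U(h-1,\mu b).$$
The first value of $\bar U$ is at least the second, because $\mu b=(\mu/\lambda)\lambda b$. Replacing $b$ by $b'$ weakly lowers both values. It also moves weight from the first to the second, since $|\lambda b'|\le|\lambda b|$. This completes the induction. Subtracting $u(h)$ gives the claim for $G$.

b) The identity $U=Q_o+A^+$ reads
$$\gamma\mu_od_h=\gamma\lambda_od_{h+1}+y_h,\qquad y_h=r|b|-(1-\gamma)U(h,b)+A^+(h,b).$$
Under (M), $y_h$ is nonnegative and nonincreasing. Therefore so is
$$\gamma\mu_od_h=\sum_{k=0}^{H-h}(\lambda_o/\mu_o)^k\,y_{h+k}.$$
The function $u$ is nondecreasing by value iteration, and the same argument applies to it with $y_h=r-(1-\gamma)u(h)$. ∎

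### B. Reduction to the Boundary

**Lemma 2.** *If $F(b)\ge0$ and $Z_H(b)\ge0$ for all $b$, then (M) holds.*

*Proof.* For $1\le h\le H-1$, set
$$p_h(b)=A^+(h,b)-A^+(h+1,b),\qquad q_h(b)=A^-(h+1,b)-A^-(h,b).$$
Set both to zero for all other $h\in\mathbb Z$. They never have opposite signs. For $1\le h\le H-1$, equation (2) gives
$$p_h+q_h=A(h,b)-A(h+1,b)=\gamma(X_h-Y_{h+2}),$$
where $X_k=\mu_od_k(b)-d_k(\mu b)$ and $Y_k=d_k(\lambda b)-\lambda_od_k(b)$.

For $2\le k\le H$, the identities $U=Q_o+A^+=Q_i+A^-$ give two expansions:
$$d_k(b)=\gamma\big[\lambda_od_{k+1}(b)+\mu_od_{k-1}(b)\big]-p_{k-1}(b),$$
$$d_k(b)=\gamma\big[d_{k+1}(\lambda b)+d_{k-1}(\mu b)\big]+q_{k-1}(b).$$
In $X_k$ and $Y_k$, use the second expansion at belief $b$, and the first at beliefs $\lambda b$ and $\mu b$. This gives
$$X_k=\gamma Z_{k+1}(b)+p_{k-1}(\mu b)+\mu_oq_{k-1}(b),$$
$$Y_k=\gamma Z_{k-1}(b)-p_{k-1}(\lambda b)-\lambda_oq_{k-1}(b).$$
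Also, $X_1=\gamma Z_2+F$ and $Y_{H+1}=0$.

Let $T_o,T_i$ be the operators given by the formulas for $P_o,P_i$ on all of $\mathbb Z$, with no boundary convention. For $1\le h\le H-1$, we have shown that
$$p+q=\gamma T_ip+\gamma T_oq+\gamma F\,\mathbf 1\{h=1\}+\gamma^2Z_H\,\mathbf 1\{h=H-1\}.$$
Since $(p+q)^-=p^-+q^-$, taking negative parts yields
$$(I-\gamma T_i)p^-+(I-\gamma T_o)q^-\le0.$$
This also holds at all other $h\in\mathbb Z$, where $p^-=q^-=0$.

The operators $T_o,T_i$ are positive, commute, and have norm one for the norm $\sup|f(h,b)|/|b|$. Applying the positive operator $(I-\gamma T_o)^{-1}(I-\gamma T_i)^{-1}$ gives
$$(I-\gamma T_o)^{-1}p^-+(I-\gamma T_i)^{-1}q^-\le0.$$
The left side is at least $p^-+q^-$. Hence $p,q\ge0$, which proves (M). ∎

### C. The Lowest Health State

The next lemma makes precise the interpretation of (C) given in Section III.

**Lemma 3.** *Under (M) and (C), $e_2(\lambda b)\le|\lambda b|\,G(1,b)$ whenever $|b|=1$.*

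*Proof.* Let $h\ge2$, and let $b'$ be any belief. If $A(h,b')\le0$, then by (M) action $o$ is optimal until the first time $\tau$ at which health is $h-1$. Thus $G(h,b')=\mathbb E[\gamma^\tau]\,G(h-1,b')$, and $e_h(b')\le0$.

If $A(h,b')>0$, use action $i$ in (5), with equality at $h$ and as a lower bound at $h-1$. Since $g_h\le g_{h-1}$,
$$e_h(b')\le\gamma\big[e_{h+1}(\lambda b')+e_{h-1}(\mu b')\big].$$

Now define
$$b_{h,k}=\lambda^{h-1}(\lambda\mu)^kb,\qquad M=\sup_{1\le h\le H,\ k\ge0}\frac{e_h(b_{h,k})}{|b_{h,k}|}\in[0,K].$$
We have $\lambda b_{h,k}=b_{h+1,k}$ and $\mu b_{h,k}=b_{h-1,k+1}$. Hence each term with $h\ge2$ is at most $\gamma M$. By (C), $\lambda\mu$ is nonincreasing on $\Lambda$, so Lemma 1.a) bounds each term with $h=1$ by $G(1,b)$. Therefore $M\le G(1,b)$. The term $(h,k)=(2,0)$ gives the claim. ∎

**Lemma 4.** *Assume (M), and either (C) or (W). Let $\eta=\frac{1-\gamma}{1+\gamma}u(1)$. Then*
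$$F(b)\ge(\lambda_*-\lambda_o)\min\{w,\eta\}\,|b|.$$

*Proof.* Let $|b|=1$. For $\ell\in[0,1]$, define
$$F_\ell=(1-\ell)U(1,b)-U(1,\mu b)-\gamma\big[(1-\ell)d_2(\lambda b)-\ell\,d_2(\mu b)\big].$$
This is affine in $\ell$, and $F_{\lambda_o}=F(b)$. Put $\sigma=u(1)-\gamma[u(2)-u(1)]$. Lemma 1.b) gives $\sigma\ge(1-\gamma)u(1)\ge\eta$. Separating $U$ into $u$ and $G$,
$$F_\ell=\sigma(|\lambda b|-\ell)+(1-\ell)\big[G(1,b)-\gamma e_2(\lambda b)\big]-G(1,\mu b)+\gamma\ell\,e_2(\mu b).\tag{6}$$
Under (W), $G(1,b')\ge\langle g_1-c,b'\rangle>0$ for every belief $b'$. By (M) and (5), condition (W) therefore implies $A(1,b')>0$ for every $b'$.

*Step 1: the case $A(1,\mu b)\le0$.* Here (W) fails, so (C) holds. By (M), $G(\cdot,\mu b)\equiv0$. Equation (6) and Lemma 3 give $F(b)\ge\sigma(\lambda_*-\lambda_o)$, as required.

*Step 2: a linear lower bound.* Assume from now on that $A(1,\mu b)>0$. Let $R(\lambda)=R^\pi(2,\lambda)$, where $\pi$ is optimal from $(2,\lambda\mu b)$. Then $0\le R(\lambda)\le U(2,\delta_\lambda)$, where $\delta_\lambda$ is the point mass at $\lambda$. Moreover,
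$$U(1,\mu b)=\langle w+\gamma\lambda R,\mu b\rangle,\qquad U(1,\lambda b)\ge\langle w+\gamma\lambda R,\lambda b\rangle,$$
$$U(2,\mu b)\ge\langle R,\mu b\rangle,\qquad U(1,b)-\gamma U(2,\lambda b)\ge w.$$
Substitute these four relations into
$$F_\ell=(1-\ell)\big[U(1,b)-\gamma U(2,\lambda b)+\gamma U(1,\lambda b)\big]-(1+\gamma\ell)U(1,\mu b)+\gamma\ell\,U(2,\mu b).$$
In the resulting integral against $b$, the coefficient of $w$ is $(1+\gamma)(\lambda-\ell)$. The coefficient of $R$ is $\gamma(\lambda-\ell)(\gamma\lambda-\mu)$. With $s=1/(1+\gamma)$, we obtain
$$F_\ell\ge(1+\gamma)\big\langle(\lambda-\ell)\psi,b\big\rangle,\qquad\psi(\lambda)=w+\gamma(\lambda-s)R(\lambda).\tag{7}$$

*Step 3: bounds on $\psi$.* Note that $\eta=(1-2\gamma s)u(1)=(2s-1)u(1)$. If $\lambda\ge s$, then $\psi(\lambda)\ge w$. If $\lambda<s$, then
$$\psi(\lambda)\ge w-\gamma(s-\lambda)U(2,\delta_\lambda),$$
and we use this in two cases.

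- If $A(1,\delta_\lambda)>0$, the right side equals $U(1,\delta_\lambda)-\gamma sU(2,\delta_\lambda)$. By Lemma 1.b), it is at least $(1-2\gamma s)U(1,\delta_\lambda)\ge\eta$.
- If $A(1,\delta_\lambda)\le0$ and $\lambda\ge1/2$, then $U(2,\delta_\lambda)=u(2)\le2u(1)$. Hence $\psi(\lambda)\ge w-\eta$.

Under (W), we get $\psi\ge\min\{w,\eta\}$ on $\Lambda$, and (7) with $\ell=\lambda_o$ proves the lemma. It remains to treat (C).

*Step 4: the case $w>\eta$.* By (C), every point of $\Lambda$ other than $\lambda_*$ exceeds $1/2$. Step 3 gives $\psi\ge0$ at these points, so $F_{\lambda_*}\ge0$ by (7).

Lemma 1.a) gives $G(1,\mu b)\le|\mu b|\,G(1,b)$. Together with Lemma 3 and (6), this yields $F_0\ge\sigma|\lambda b|\ge\sigma\lambda_*$. Therefore
$$F_{\lambda_o}=\Big(1-\frac{\lambda_o}{\lambda_*}\Big)F_0+\frac{\lambda_o}{\lambda_*}F_{\lambda_*}\ge\sigma(\lambda_*-\lambda_o).$$

*Step 5: the case $w\le\eta$.* By Step 2 and Lemma 1.b),
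$$\langle\psi,\mu b\rangle\ge U(1,\mu b)-\gamma sU(2,\mu b)\ge\eta|\mu b|\ge w|\mu b|.$$
Hence $\langle(\lambda-s)R,\mu b\rangle\ge0$.

The function $k(\lambda)=(\lambda-\lambda_o)/(1-\lambda)$ is increasing on $(0,1)$ and positive on $\Lambda$. With $k_0=\max\{k(s),0\}$, we therefore have $(k(\lambda)-k_0)(\lambda-s)\ge0$ on $\Lambda$. It follows that
$$\big\langle(\lambda-\lambda_o)(\lambda-s)R,b\big\rangle=\big\langle k(\lambda)(\lambda-s)R,\mu b\big\rangle\ge k_0\big\langle(\lambda-s)R,\mu b\big\rangle\ge0.$$
Now (7) gives $F_{\lambda_o}\ge w(\lambda_*-\lambda_o)$. ∎

### D. The Highest Health State

**Lemma 5.** *Assume (M), and let $\mu_*=1-\max\Lambda$. Then*
$$Z_H(b)\ge(\lambda_*-\lambda_o)\,w\,(\gamma\mu_*)^{H-1}|b|.$$

*Proof.* Consider the optimal policy that uses $i$ exactly when $A>0$. Let $R_h(\theta;b)$ be its value (1) when it starts at $(h,b)$ and the true response is $\theta\in\Lambda$. Fix $\theta$, and put $j_h(b)=R_h(\theta;b)-R_{h-1}(\theta;b)$. Then $j_1\ge w$ and $j_{H+1}=0$.

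Let $2\le h\le H$. If $A(h,b)>0$, then by (M) the policy uses $i$ at both $h$ and $h-1$. Thus
$$j_h(b)=\gamma\big[\theta\,j_{h+1}(\lambda b)+(1-\theta)\,j_{h-1}(\mu b)\big].$$
Otherwise it uses $o$ until the time $\tau\ge1$ at which health is $h-1$, and the belief does not change. In this case,
$$j_h(b)=(1-\mathbb E\gamma^\tau)\big(K-R_{h-1}(\theta;b)\big)\ge r(\gamma\mu_*)^{h-1}.$$
Here we used $K-R_{h-1}\ge K\,\mathbb E\gamma^T\ge K(\gamma\mu_*)^{h-1}$.

The infimum $J$ of $j_h(b)$ over all $h$ and $b$ is finite and satisfies $J\ge\min\{0,\gamma J\}$. So $J\ge0$. Induction on $h$ now gives $j_h\ge w(\gamma\mu_*)^{h-1}$ for $h\le H$.

For $t\in[0,1]$, let $b_t=\lambda_o\mu b+t(\lambda-\lambda_o)b$, so that $b_1=\mu_o\lambda b$. The function $t\mapsto U(h,b_t)$ is convex and Lipschitz. It has the subgradient $\langle(\lambda-\lambda_o)R_h(\lambda;b_t),b\rangle$, because the policy that is optimal for $b_t$ is feasible for every other belief. Integrating at $h=H$ and $h=H-1$ gives
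$$Z_H(b)=d_H(b_1)-d_H(b_0)=\int_0^1\Big\langle(\lambda-\lambda_o)\big[R_H(\lambda;b_t)-R_{H-1}(\lambda;b_t)\big],b\Big\rangle\,dt.$$
The bound on $j_H$ completes the proof. ∎

### E. Completing the Proof

*Proof of Theorem 1.* Keep $r$ fixed, and let the extra cost $c'$ range over $[0,c]$. Whichever of (C) and (W) is assumed remains true on this range.

At $c'=0$, permanent intensive monitoring is optimal for every response. Let $v_\lambda$ be its value. Then
$$A(h,b)=\gamma\big\langle(\lambda-\lambda_o)\big[v_\lambda(h+1)-v_\lambda(h-1)\big],b\big\rangle.$$
The statement about $u$ in Lemma 1.b), with $\lambda$ in place of $\lambda_o$, shows that (M) holds.

By Lemmas 4 and 5, there is an $\varepsilon>0$, independent of $b$ and of $c'\in[0,c]$, such that (M) at $c'$ implies $F(b),Z_H(b)\ge\varepsilon|b|$ at $c'$. Changing $c'$ by $t$ changes $U(h,b)$ by at most $|t|\,|b|/(1-\gamma)$. It therefore changes $F(b)$ and $Z_H(b)$ by at most $6|t|\,|b|/(1-\gamma)$. By Lemma 2, (M) extends from $c'$ to all costs in $[0,c]$ within $\varepsilon(1-\gamma)/6$ of $c'$. Finitely many steps reach $c$.

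Finally, (M) is preserved under pointwise limits. If $\min\Lambda=\lambda_o$, then (W) fails and (C) holds. Apply the result with a smaller value of $\lambda_o$, which does not affect (C), and pass to the limit. For $H=\infty$, the values differ from those for finite $H$ by at most $K\gamma^{H-h}|b|$, and the strict inequality (W), if assumed, holds for all large $H$. Letting $H\to\infty$ finishes the proof. ∎

## Appendix II: Proof for Theorem 2

We consider the belief at which a trial first becomes worthwhile. We show that, if such a trial could start in one of the lowest $n$ states, starting it one state higher would be strictly better.

*Proof.* It suffices to treat $H=\infty$, since finitely many strict inequalities persist for large finite $H$. Here $u(h)=K(1-\phi^h)$, where $\phi\in(0,1)$ solves $\phi=\gamma(\mu_o+\lambda_o\phi^2)$. Thus
$$g_h(\lambda)=\gamma K(1-\phi^2)(\lambda-\lambda_o)\phi^{h-1}.$$
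We have $\lambda_o\le\lambda_1<1/2$ and $\phi(1/\gamma-1)=(1-\phi)(\mu_o-\lambda_o\phi)$. As $\gamma\to1$, it follows that
$$\phi\to1,\qquad g_1(\lambda)\to\frac{2r(\lambda-\lambda_o)}{1-2\lambda_o}.$$
By (3), there is an $\varepsilon>0$ such that $g_1(\lambda_1)\le c-\varepsilon$ and $g_1(\lambda_2)\ge c+\varepsilon$ for all $\gamma$ near one.

Let $\mathbb E_j$ denote expectation under response $\lambda_j$. For any policy $\pi$ started at $h$, telescoping $\gamma^tu(h_t)$ gives
$$\Gamma_j:=R^\pi(h,\lambda_j)-u(h)=\mathbb E_j\sum_{t<T}\gamma^t\,\mathbf 1\{a_t=i\}\big(g_{h_t}(\lambda_j)-c\big).\tag{8}$$
Identify the odds $x\ge0$ with the belief $\delta_{\lambda_1}+x\delta_{\lambda_2}$. Then $G(h,x)=\sup_\pi(\Gamma_1+x\Gamma_2)$ is continuous in $x$, and $G(\cdot,0)\equiv0$. Define
$$x_0=\sup\{x:G(\cdot,x)\equiv0\}.$$
Since $G(1,x)\ge x\varepsilon-c$, we have $x_0\le c/\varepsilon$. By continuity, $G(\cdot,x_0)\equiv0$.

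For every $x>x_0$, equation (5) shows that $A(m,x)>0$ for some $m$. It is therefore enough to find an $x>x_0$ with $A(h,x)<0$ for all $h\le n$. Suppose that there is none. By continuity,
$$\text{for every }x\ge x_0,\text{ there is an }h\le n\text{ with }A(h,x)\ge0.\tag{9}$$
Let $h_0\le n$ be such a state for $x_0$. Let $\pi$ be the optimal policy from $(h_0,x_0)$ that uses $i$ whenever $A\ge0$. Its first action is $i$, so
$$\Gamma_1\le-\varepsilon,\qquad\Gamma_1+x_0\Gamma_2=0.\tag{10}$$

*Step 1: the use of intensive monitoring is bounded.* Let
$$N_j=\mathbb E_j\sum_{t<T}\gamma^t\,\mathbf 1\{a_t=i\},\qquad N=N_1+x_0N_2.$$
Under $\lambda_1$, the drift is at most $-(1-2\lambda_1)$, so $N_1\le n/(1-2\lambda_1)$. Similarly, $u(n)\le rn/(1-2\lambda_o)$.

By (8) and (10), $x_0\Gamma_2=-\Gamma_1\le cN_1$. By (1), $\Gamma_2\ge wN_2-u(n)$. Hence $x_0N_2\le(cN_1+x_0u(n))/w$. So $N$ is bounded by a constant independent of $\gamma$.

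*Step 2: doubling the odds gives a definite gain.* For $x\ge2x_0$, equation (10) gives $G(h_0,x)\ge\Gamma_1+x\Gamma_2\ge\varepsilon$. By (5), $G(h,x)\ge\gamma\lambda_oG(h+1,x)$. Therefore
$$G(1,x)\ge(\gamma\lambda_o)^n\varepsilon\qquad\text{for }x\ge2x_0.$$

*Step 3: the patient can reach the critical state with doubled odds.* Under $i$, a rise multiplies the odds by $\alpha=\lambda_2/\lambda_1$, and a fall multiplies them by $\beta=(1-\lambda_2)/(1-\lambda_1)<1$. The hypothesis $\lambda_1+\lambda_2<1$ is equivalent to $\alpha\beta>1$. Choose $k$, independent of $\gamma$, such that $(\alpha\beta)^k\beta^n\ge2$.

Consider the following path from any $(h,x)$ with $h\le n$ and $x\ge x_0$. Move monotonically to the nearest state provided by (9). Policy $\pi$ uses $o$ on the way, so the odds do not change. Then rise once and fall once. This takes at most $n+1$ steps, ends in $\{1,\dots,n\}$, and multiplies the odds by at least $\alpha\beta$.

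Starting from $(h_0,x_0)$, repeat this $k$ times and then fall straight to $0$. The whole path has length at most $L=k(n+1)+n$, and it ends with odds $x_T\ge2x_0$. Its probability under $\lambda_1$ is at least $\lambda_o^L$.

*Step 4: starting one state higher.* Start at $(h_0+1,x_0)$. Run $\pi$ on the health minus one, until the true health reaches $1$, and then act optimally. Up to that time, the actions and increments have the same law as before. Each $g_{h_t}$ in (8) is multiplied by $\phi$.

By (10), the weighted sum of the original $g$-terms equals $cN$. Hence
$$G(h_0+1,x_0)\ge-(1-\phi)cN+\mathbb E_1\big[\gamma^TG(1,x_T)\big]\ge-(1-\phi)cN+(\gamma\lambda_o)^{L+n}\varepsilon.$$
By Step 1, the right side is positive for all $\gamma$ sufficiently close to one. This contradicts $G(\cdot,x_0)\equiv0$. ∎

## Appendix III: Proof for Theorem 3

*Proof.* For every policy and response, $T$ is stochastically dominated by the absorption time of a walk with rise probability $\max\Lambda<1/2$. This time has an exponential tail, and
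$$0\le U(h,b)\le\frac{rh\,|b|}{1-2\max\Lambda}.$$
Consequently, (2) holds with $\gamma=1$, and any policy attaining its maximum is optimal.

For $h\ge2$, substitute $U=Q_o+A^+$ into $Q_i$, and $U=Q_i+A^-$ into $Q_o$. This gives
$$Q_i=(r+w)|b|+P_iP_oU+P_iA^+,\qquad Q_o=(r+w)|b|+P_oP_iU+P_oA^-.$$
Since $P_iP_oU=P_oP_iU$ at these states, $A=P_iA^+-P_oA^-$. In particular, $A^-\le P_oA^-$ for $h\ge2$.

Suppose that $A(k,b)\ge0$ for some $k\ge1$, and let $h>k$. Run the ordinary walk from $h$ until the time $\tau$ at which it reaches $k$. Along this stopped walk, $A^-(\cdot,b)$ is a submartingale. The function $A^-(\cdot,b)$ vanishes at $k$ and grows at most linearly. So, for a constant $C$,
$$A^-(h,b)\le C(h+t)\,\mathbb P(\tau>t)\longrightarrow0\qquad(t\to\infty).$$
Thus $i$ is optimal at every $h>k$.

For the last claim, apply the argument of Appendix II from (8) onward with
$$\gamma=\phi=1,\qquad u(h)=\frac{rh}{1-2\lambda_o},\qquad g_h(\lambda)=\frac{2r(\lambda-\lambda_o)}{1-2\lambda_o}.$$
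The tail bound on $T$ justifies the telescoping in (8) and the continuity in $x$. The loss term $(1-\phi)cN$ in Step 4 is now zero, so the same contradiction follows. We obtain a prior with $A(h,b)<0$ for all $h\le n$ and $A(m,b)>0$ for some $m>n$. ∎
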